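# On a shorter proof of the policy error bound for the Bellman contraction method in strongly concave problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maldonado and Svaiter bounded the policy error of the Bellman contraction method by the square root of the value error. Their theorem concerns discounted stochastic programs with convex constraints and a bounded, concave return that is strongly concave in the state, the iteration being started at a concave function. We give a shorter proof with the same hypotheses and constants. At each state we order the exact and the approximate problem by their optimal values and work with the lower one only. A single chord inequality then replaces the two quadratic growth estimates of the original proof and their addition. The same inequality gives a bound for inexact computations.

**Keywords:** Stochastic dynamic programming, policy function, error bound, strong concavity

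**JEL Classification Numbers:** C61, C63

## 1 Introduction

Iterating the Bellman operator produces functions $v_n$ that converge geometrically to the value function $v$, and each $v_n$ determines an estimate $g_n$ of the optimal policy $g$. Suppose that the constraints are convex, that $v_0$ is concave, and that the return is bounded, concave, and strongly concave in the state with modulus $\eta_1$ (Hypotheses 1 and 2 below). Maldonado and Svaiter [5] showed that

$$\|g-g_n\|\le\left(\frac{2}{\eta_1}\|v-v_n\|\right)^{1/2},\qquad n\ge 1 .$$

The purpose of this note is to simplify the proof.

The argument in [5] rests on four lemmas. Two characterize strong concavity, one passes it to $v_n$ and $v$, and one gives quadratic growth around a maximizer. The last is applied to the exact problem and to the approximate problem, and the results are added. Both applications are needed for that computation to give the constant 2. When growth is used for the exact problem alone, as in Section 4 of [5], the constant becomes 4.

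Our observation is that one problem is enough if it is chosen state by state: *take the one with the lower optimal value*. In that problem the other problem's maximizer loses at most $\beta\|v-v_n\|$, where $\beta$ is the discount factor. This is half of the usual estimate. Concavity along the segment between the two maximizers then gives the constant 2.

Several other works obtain policy bounds from curvature. Santos and Vigo-Aguiar [8] did so earlier for a discretized algorithm. Maldonado and Svaiter [6] and Li [4] continued the line of [5]. Huh [3] recently gave mean square policy bounds for smooth finite horizon problems. The simplest earlier proof of the theorem that we know is the one in [5], and we compare ours with it. We have not examined the proofs in [4, 6, 8].

The individual tools are classical. Partial maximization preserves concavity [7, Section 5]. Ordering two maxima is how one usually proves $|\max f-\max h|\le\sup|f-h|$. Centering a quadratic at the optimizer is familiar from proximal methods [2]. Letting a point on a chord tend to the maximizer is the device behind Lemma A.3 of [5], and the resulting growth estimates are standard in perturbation analysis [1]. Our contribution is the use of the ordering to get the full constant from one problem, and the short proof that results.

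Section 2 fixes the setting. Section 3 states the theorem and compares the two proofs. Section 4 treats inexact computations and Section 5 concludes. All proofs are in the appendix.

## 2 The framework

We work in the setting of [5]. States lie in a convex Borel set $X\subset\mathbb R^l$. Shocks lie in a compact set $Z\subset\mathbb R^k$ and follow a transition function $Q$ with the Feller property. At $(x,z)$ the next state is chosen from $\Gamma(x,z)\subset X$. The return $F$ is defined on $\Omega=\{(x,y,z):y\in\Gamma(x,z)\}$ and is discounted by $\beta\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm.

**Hypothesis 1.** $\Gamma$ is continuous with nonempty compact values, and $\{(x,y):y\in\Gamma(x,z)\}$ is convex for each $z$.

**Hypothesis 2.** $F$ is bounded and continuous. For some $\eta_1>0$ and every $z$, the map $(x,y)\mapsto F(x,y,z)+\frac{\eta_1}{2}|x|^2$ is concave.

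Let $C(X\times Z)$ be the space of bounded continuous functions. For $V$ in this space put

$$\phi_V(x,y,z)=F(x,y,z)+\beta\int_Z V(y,z')\,Q(z,dz'),\qquad TV(x,z)=\max_{y\in\Gamma(x,z)}\phi_V(x,y,z).$$

Like [5], we take the following from Stokey and Lucas [9, Chapter 9]. If $F$ is bounded and continuous and $\Gamma$ is continuous with nonempty compact values, then the maximum is attained and $T$ is a contraction of modulus $\beta$ on $C(X\times Z)$, whose fixed point is the value function $v$. This is the only result we quote, and it involves no concavity. From $v=Tv$ we get $\|v\|\le\|F\|/(1-\beta)$.

A function on $X\times Z$ will be called *concave* if it is concave in $x$ for each $z$.

## 3 The main result

Take a concave $v_0\in C(X\times Z)$, let $v_{n+1}=Tv_n$, and define

$$g_n(x,z)=\operatorname*{Argmax}_{y\in\Gamma(x,z)}\phi_{v_n}(x,y,z),\qquad g(x,z)=\operatorname*{Argmax}_{y\in\Gamma(x,z)}\phi_v(x,y,z).$$

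**The main theorem** (Maldonado and Svaiter [5]). *Assume Hypotheses 1 and 2, and let $n\ge1$. Then $g$ and $g_n$ are single-valued, and*

$$\|g-g_n\|\le\left(\frac{2}{\eta_1}\|v-v_n\|\right)^{1/2}\le\left[\frac{2}{\eta_1}\left(\frac{\|F\|}{1-\beta}+\|v_0\|\right)\right]^{1/2}\beta^{n/2}.$$

The proof has two steps. The first has the same content as Lemma 3.1 of [5]. We keep the quadratic inside the maximum, so ordinary concavity suffices and the characterizations in Lemmas A.1 and A.2 of [5] are not needed. The second step contains the main simplification. It replaces Lemma A.3, its two applications and their addition by one chain of inequalities for one objective. The other objective enters only through its value at a single point.

The companion result of [5], for curvature in the choice variable, follows in the same way.

**Hypothesis 3.** $F$ is bounded and continuous. For some $\eta_2>0$ and every $z$, the map $(x,y)\mapsto F(x,y,z)+\frac{\eta_2}{2}|y|^2$ is concave.

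**Theorem 3.1** ([5, Theorem 3.2]). *Assume Hypotheses 1 and 3, and let $n\ge0$. Then $g$ and $g_n$ are single-valued, and*

$$\|g-g_n\|\le\left(\frac{2\beta}{\eta_2}\|v-v_n\|\right)^{1/2}\le\left[\frac{2}{\eta_2}\left(\frac{\|F\|}{1-\beta}+\|v_0\|\right)\right]^{1/2}\beta^{(n+1)/2}.$$

## 4 Robustness of the argument

Since the chord inequality involves only one of the two problems, the other may be nonconcave and may be solved inexactly. The results of this section are not used in the proof of the main theorem.

**Proposition 4.1.** *Assume Hypotheses 1 and 2. Let $V$ be one of $v,v_1,v_2,\dots$, let $W\in C(X\times Z)$ and let $\tau\ge0$. Suppose that $a$ maximizes $\phi_V(x,\cdot,z)$ on $\Gamma(x,z)$, and that $b\in\Gamma(x,z)$ satisfies $\phi_W(x,b,z)\ge TW(x,z)-\tau$. Then*

$$TW(x,z)-TV(x,z)+\frac{\beta\eta_1}{2}|a-b|^2\le\beta\|V-W\|+\tau .$$

**Remark.** Apply this with $\tau=0$ to $v$ and $v_n$, in both orders. For $n\ge1$ and every $(x,z)$ we obtain

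$$|v(x,z)-v_{n+1}(x,z)|+\frac{\beta\eta_1}{2}|g(x,z)-g_n(x,z)|^2\le\beta\|v-v_n\|.$$

Dropping the second term gives the usual contraction estimate, and dropping the first gives the policy bound.

**Theorem 4.2.** *Assume Hypotheses 1 and 2, and let $\varepsilon,\tau\ge0$. Let $\tilde v_n\in C(X\times Z)$ satisfy $\|\tilde v_{n+1}-T\tilde v_n\|\le\varepsilon$ for all $n\ge0$. For every $(x,z)$, let $\tilde g_n(x,z)\in\Gamma(x,z)$ maximize $\phi_{\tilde v_n}(x,\cdot,z)$ to within $\tau$. Then*

$$\|g-\tilde g_n\|\le\left[\frac{4}{\eta_1}\|v-\tilde v_n\|+\frac{2\tau}{\beta\eta_1}\right]^{1/2},\qquad \|v-\tilde v_n\|\le\frac{\varepsilon}{1-\beta}+\beta^n\left(\frac{\|F\|}{1-\beta}+\|\tilde v_0\|\right).$$

**Remark.** This is Theorem 4.2 of [5] with one correction. The version dated September 27, 2001 has $\tau$ where we have $2\tau/(\beta\eta_1)$, but the latter coefficient cannot be lowered. To see this, let $Z$ be a point, $\Gamma\equiv X=[-1,1]$ and $F=-\eta_1x^2/2$. Then $v=-\eta_1x^2/2$ and $g\equiv0$. The choices $\tilde v_n=v$, $\tilde g_n\equiv1$ and $\tau=\beta\eta_1/2$ give equality in our first bound. They violate the bound printed in [5] when $\beta\eta_1<2$.

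## 5 Conclusions

The policy bound of [5] for strongly concave problems, with its original hypotheses and constant, follows from the preservation of concavity and one chord inequality. The original proof was already elementary, and ours still has to carry curvature from the return to the value functions. The saving comes from working at each state with the problem of lower value. This makes the second growth estimate unnecessary and lets one computation serve both the exact and the inexact method.

## A Appendix

**Proof of the main theorem.** For $a\in\mathbb R^l$ write $q_a(x)=\frac{\eta_1}{2}|x-a|^2$.

*Step 1: for every $a$, the functions $v_n+q_a$ ($n\ge1$) and $v+q_a$ are concave.*

Let $V\in C(X\times Z)$ be concave and fix $z$. Since $q_a-q_0$ is affine, Hypothesis 2 makes $H(x,y)=\phi_V(x,y,z)+q_a(x)$ jointly concave. Let $y,y'$ be maximizers at $x,x'$, and put $(x_t,y_t)=(1-t)(x,y)+t(x',y')$ for $t\in[0,1]$. This pair is feasible by Hypothesis 1, so

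$$\max H(x_t,\cdot)\ge H(x_t,y_t)\ge(1-t)\max H(x,\cdot)+t\max H(x',\cdot).$$

Thus $TV+q_a=\max_yH$ is concave, and so is $TV$, because $q_a$ is convex. The claim follows for $v_n$ by induction, and for $v$ by letting $n\to\infty$.

*Step 2: the chord inequality.*

Fix $(x,z)$ and omit it from the notation. Let $V,W\in\{v,v_n\}$, and let $a,b$ be any maximizers of $\phi_V,\phi_W$ respectively. We claim that $q_a(b)\le\delta$, where $\delta=\|V-W\|$. The claim is symmetric in $(V,a)$ and $(W,b)$, so we may assume that $\phi_V(a)\le\phi_W(b)$. Since $\phi_V(b)\ge\phi_W(b)-\beta\delta$, this gives

$$\phi_V(b)\ge\phi_V(a)-\beta\delta. \tag{1}$$

The function $\phi_V+\beta q_a$ is concave on the convex set $\Gamma(x,z)$, by Step 1 and the concavity of $F$ in $y$. For $0<t<1$ let $y=(1-t)a+tb$, so that $q_a(y)=t^2q_a(b)$. Using in turn the optimality of $a$, concavity and (1), we get

$$\begin{aligned}\phi_V(a)+\beta t^2q_a(b)&\ge\phi_V(y)+\beta q_a(y)\\&\ge(1-t)\,\phi_V(a)+t\,[\phi_V(b)+\beta q_a(b)]\\&\ge\phi_V(a)+\beta t\,[q_a(b)-\delta].\end{aligned} \tag{2}$$

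Hence $(1-t)\,q_a(b)\le\delta$, and letting $t\to0$ proves the claim.

With $V=W$, the claim says that maximizers are unique. With $V=v$ and $W=v_n$, it is the first bound of the theorem. The second follows from $\|v-v_n\|\le\beta^n(\|v\|+\|v_0\|)$ and $\|v\|\le\|F\|/(1-\beta)$. ∎

**Proof of Theorem 3.1.** Hypothesis 3 makes $F$ jointly concave in $(x,y)$. Step 1 with $q_a$ deleted therefore shows that $v$ and all $v_n$, $n\ge0$, are concave. For any of these functions $V$ and any $a$, Hypothesis 3 then makes $\phi_V+\frac{\eta_2}{2}|\cdot-a|^2$ concave in $y$. This is the concavity used in Step 2, with $\eta_2/\beta$ in place of $\eta_1$. The rest of that proof applies unchanged. ∎

**Proof of Proposition 4.1.** Omitting $(x,z)$, we have $\phi_V(a)=TV$ and

$$\phi_V(b)\ge\phi_W(b)-\beta\|V-W\|\ge TW-\tau-\beta\|V-W\|.$$

So (1) holds if we now define $\delta$ by $\beta\delta=\beta\|V-W\|+\tau+TV-TW$. The chain (2) uses only (1), the optimality of $a$ and the concavity of $\phi_V+\beta q_a$. It gives $\beta q_a(b)\le\beta\delta$, which is the assertion. ∎

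**Proof of Theorem 4.2.** Apply Proposition 4.1 with $V=v$ and $W=\tilde v_n$. Since $TV-TW\le\beta\|V-W\|$,

$$\frac{\beta\eta_1}{2}|g(x,z)-\tilde g_n(x,z)|^2\le2\beta\|v-\tilde v_n\|+\tau,$$

which gives the first bound. The second is obtained as in [5]. The contraction property gives $\|v-\tilde v_{n+1}\|\le\beta\|v-\tilde v_n\|+\varepsilon$, so $\|v-\tilde v_n\|\le\varepsilon/(1-\beta)+\beta^n\|v-\tilde v_0\|$. It remains to use $\|v\|\le\|F\|/(1-\beta)$. ∎

## References

[1] Bonnans, J. F. and A. Shapiro, *Perturbation Analysis of Optimization Problems,* Springer, 2000.

[2] Chen, G. and M. Teboulle, *Convergence Analysis of a Proximal-Like Minimization Algorithm Using Bregman Functions,* SIAM Journal on Optimization, Vol. 3, pp. 538–543, 1993.

[3] Huh, J., *From Value Bounds to Policy-Distance and Active-Face Certificates: Same-Grid Duality for Constrained Dynamic Portfolios,* arXiv:2608.05901, 2026.

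[4] Li, H., *Numerical Policy Error Bounds for η-Concave Stochastic Dynamic Programming with Non-interior Solutions,* Computational Economics, Vol. 46, 2015.

[5] Maldonado, W. L. and B. F. Svaiter, *On the Accuracy of the Estimated Policy Function Using the Bellman Contraction Method,* Economics Bulletin, 2001. Numbering refers to the version dated September 27, 2001.

[6] Maldonado, W. L. and B. F. Svaiter, *Hölder Continuity of the Policy Function Approximation in the Value Function Approximation,* Journal of Mathematical Economics, Vol. 43, 2007.

[7] Rockafellar, R. T., *Convex Analysis,* Princeton University Press, 1970.

[8] Santos, M. S. and J. Vigo-Aguiar, *Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models,* Econometrica, Vol. 66, pp. 409–426, 1998.

[9] Stokey, N. L. and R. E. Lucas, with E. C. Prescott, *Recursive Methods in Economic Dynamics,* Harvard University Press, 1989.
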